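# A Short Proof that Rigid Associative Lambek Grammars Are Not Learnable from Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Foret and Le Nir (2002a) proved that rigid and k-valued Lambek grammars cannot be learned from strings in Gold's model, whether or not the calculus admits empty sequences. This paper gives a simpler proof. One family of grammars provides a limit point for both versions of the associative calculus, and its languages are computed from one elementary lemma, without models or the cut rule. The construction needs two letters and three primitive types. Its types have order at most 3 and use the connective / alone.

## 1 Introduction

A categorial grammar attaches types to words and leaves all combination to a fixed calculus. It is *k-valued* if no word has more than k types, and *rigid* if k = 1. For classical categorial grammars, each k-valued class can be learned from strings (Kanazawa, 1998) in the sense of Gold (1967). This means that some function from finite lists of strings to grammars, when fed any enumeration of a language of the class, eventually settles on a grammar for that language.

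Foret and Le Nir (2002a) showed that this fails for the calculus L of Lambek (1958) and for its variant L∅ with empty sequences. They build a limit point for L∅ and bound its languages by means of powerset residuated monoids. They then build a second one for L, using products, and bound its languages by comparison with the first.

Later work removed the products (Foret and Le Nir, 2002b) and treated the commutative calculus (Costa Florêncio, 2003). Béchet and Foret (2003) gave one construction for a whole hierarchy of systems, from the non-associative calculus to pregroups. In another direction, Safiullin (2007) showed that rigid L-grammars with an arbitrary target type generate all context-free languages without the empty word. That construction is much longer and depends on excluding empty sequences (see Kuznetsov, 2017).

The proof below obtains the full theorem of Foret and Le Nir (2002a) from a single construction, working directly on derivations. Section 2 fixes notation and proves the lemma. Section 3 presents the grammars and determines their languages. Section 4 states the theorem and compares the proof with earlier ones.

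## 2 Background

### 2.1 Categorial grammars

Throughout, the finite alphabet Σ contains two distinct letters a, c. The set Pr of primitive types contains three distinct elements S, p, q, where S is the type of sentences.

**Types.** Lambek types are formed from Pr with /, \ and •. Only those formed with / will be needed. For a sequence A₁, …, Aₘ put

B/[A₁, …, Aₘ] = (…(B/Aₘ)/…)/A₁,

so that B/[ ] = B and (B/[Δ])/A = B/[A, Δ]. Each type formed with / is uniquely of the form r/[Δ] with r primitive. We call r its *head* and the members of Δ its *arguments*. Its *order* is given by o(r) = 0 and o(B/A) = max(o(B), o(A) + 1).

**Lambek derivations.** The two calculi differ only in the least length d allowed for the left-hand side of a sequent:

d = 1 for L, and d = 0 for L∅.

Fix either calculus and write ⊢ for derivability in it. Like Foret and Le Nir, we use the sequent presentation without cut. Every type in a derivation is then a subformula of a type in its conclusion. So a sequent formed with / can be derived only from axioms A ⊢ A by these two rules:

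```
  Γ, A ⊢ B              Π ⊢ A     Φ, B, Ψ ⊢ C
 ────────── /r         ─────────────────────── /l
  Γ ⊢ B/A                 Φ, B/A, Π, Ψ ⊢ C
```

Applying /l to the axiom B ⊢ B a total of m times gives *application*:

(1) if Γⱼ ⊢ Aⱼ for 1 ≤ j ≤ m, then B/[A₁, …, Aₘ], Γ₁, …, Γₘ ⊢ B.

**Language.** A grammar G is a finite set of assignments x ↦ A of types to letters. Its language ℒ(G) consists of the non-empty strings x₁…xₘ for which A₁, …, Aₘ ⊢ S holds for some assignments xⱼ ↦ Aⱼ in G.

### 2.2 A useful lemma

The following fact is standard; Lemmas 4 and 6 of Kuznetsov (2017) are close variants. A full proof is included.

**Lemma 1 (Head decomposition).** *Let Γ and Δ be sequences of types formed with /, with |Γ| ≥ d, and let r be primitive. Then Γ ⊢ r/[Δ] if and only if the sequence Γ, Δ can be written as*

r/[A₁, …, Aₘ], Γ₁, …, Γₘ  (m ≥ 0)

*with blocks Γⱼ such that Γⱼ ⊢ Aⱼ for all j.*

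**Proof.** For "if", use (1) and then /r. For "only if", argue by induction on the derivation.

- *Axiom.* Here Γ is the single type r/[Δ]. Take the members of Δ as blocks.
- *Rule /r.* The premise and the conclusion give the same sequence Γ, Δ.
- *Rule /l.* Decompose Φ, B, Ψ, Δ by the induction hypothesis, and replace B with B/A, Π. If B was the first type, then B/A has the same head and a new first argument A, whose block is Π. Otherwise B was in some block Γⱼ, and the enlarged block still derives Aⱼ by /l. ∎

In particular, for |Γ| ≥ d,

(2) Γ ⊢ B/[Δ] if and only if Γ, Δ ⊢ B,

because the lemma gives the same condition for both sides.

### 2.3 Learning and limit points

**Limit points.** A *limit point* of a class of languages is a member of the class that is the union of a strictly increasing sequence L₁ ⊊ L₂ ⊊ … of members.

**Limit points imply unlearnability** (Gold, 1967). Suppose that a function φ learns a class with such a sequence, where we may take L₁ non-empty. Any finite list of strings from Lₙ can be continued to an enumeration of Lₙ. We can therefore choose finite lists σ₁, σ₂, …, each extending the previous one, such that σₙ lies in Lₙ, includes all strings of Lₙ of length at most n, and makes φ output a grammar for Lₙ. Together these lists enumerate the limit point, and φ does not converge on this enumeration. This is a contradiction.

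## 3 Rigid limit points for L and L∅

### 3.1 Construction overview

**Definition.** Put X = p/q and Y = q/p. For n ≥ 0, let Δₙ be the alternating sequence

X, Y, X, …, Y, X  (n occurrences of Y).

Define the following rigid grammars, for n ≥ 1:

Gₙ = { a ↦ X/[X, Y, X] ;  c ↦ S/(X/[Δₙ]) }

G∗ = { a ↦ p/p ;  c ↦ S/(p/p) }

**Language.** Proposition 1 will show that Gₙ generates the strings caⁱ with d ≤ i ≤ n, and that G∗ generates those with i ≥ d.

**Notation.** For w ∈ {a, c}\*, let τₙ(w) and τ∗(w) be the sequences of types that Gₙ and G∗ assign to the letters of w.

**Key points.** The type of c places the hypotheses Δₙ at the right end of the string, and so supplies n copies of Y. Each a needs a copy of its own, since no letter has a type with head q. Hence there can be at most n letters a. There may be fewer, because X, Y, X ⊢ X disposes of the spare copies. This last step involves no empty sequence, which is why the same grammars work in both calculi.

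### 3.2 Corollaries

**For the class of rigid grammars.** By Proposition 1, in each calculus the languages ℒ(Gₙ) increase strictly and their union is ℒ(G∗). So ℒ(G∗) is a limit point.

**Other classes.** The same is true of any class that contains G∗ and all the Gₙ. These grammars use / only. Their types have order at most 3, since X and Y have order 1 and X/[Δₙ] has order 2.

### 3.3 Details of proofs

**Proposition 1 (Language description).** *In L (d = 1) and in L∅ (d = 0), for all n ≥ 1,*

ℒ(Gₙ) = { caⁱ : d ≤ i ≤ n }  *and*  ℒ(G∗) = { caⁱ : i ≥ d }.

In each grammar, only the type of c has head S, and it has exactly one argument. Lemma 1 and (2) therefore give

ℒ(Gₙ) = { cw : |w| ≥ d and τₙ(w), Δₙ ⊢ X },

ℒ(G∗) = { cw : |w| ≥ d and τ∗(w), p ⊢ p }.

It remains to find the strings w for which these two sequents are derivable.

**Proof that τₙ(aⁱ), Δₙ ⊢ X for i ≤ n.** The sequence Δₙ₋ᵢ, q is

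p/q, q/p, …, p/q, q.

It derives p by repeated application from right to left, so Δₙ₋ᵢ ⊢ X by /r. Moreover, by (1),

Γ ⊢ X implies τₙ(a), Γ, Y, X ⊢ X.

Use this implication i times, starting from Γ = Δₙ₋ᵢ.

**Proof that τₙ(w), Δₙ ⊢ X only if w = aⁱ with i ≤ n.** We prove a more general claim by induction on |w|:

> If Δ is a sequence of X's and Y's with m occurrences of Y, and τₙ(w), Δ ⊢ X, then w = aⁱ for some i ≤ m.

This is clear if w is empty. Otherwise, by Lemma 1, the first type of τₙ(w) has head p, so w = aw′. As τₙ(a) = p/[X, Y, X, q], the lemma also gives

τₙ(w′), Δ, q = Γ₁, Γ₂, Γ₃, Γ₄  with Γ₁ ⊢ X and Γ₂ ⊢ Y.

Apply the lemma to Γ₂ ⊢ q/p. The sequence Γ₂, p must begin with a type of head q. That type lies in Γ₂, and it has at least one argument, because something follows it in Γ₂, p. The types of a and c have heads p and S, and the final q has no argument. Hence Γ₂ begins at an occurrence of Y in Δ.

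It follows that Γ₁ = τₙ(w′), Δ′, where Δ′ is the part of Δ before that occurrence. Since Γ₁ ⊢ X and Δ′ has at most m − 1 occurrences of Y, the induction hypothesis gives w′ = aʲ with j ≤ m − 1. This proves the claim.

**Proof that τ∗(w), p ⊢ p if and only if w ∈ a\*.** For empty w the sequent is an axiom. For non-empty w, Lemma 1 says that it is derivable exactly when w = aw′ and τ∗(w′), p ⊢ p. Conclude by induction on |w|. ∎

## 4 Conclusion and remarks

### 4.1 Non-learnability for subclasses

A rigid grammar is k-valued for every k ≥ 1. Sections 2.3 and 3.2 thus give the theorem.

**Proposition 2 (Non-learnability).** *Assume at least two letters and three primitive types, and let k ≥ 1. For each of L and L∅, the class of languages of k-valued Lambek grammars has a limit point, and these grammars are not learnable from strings. In particular this holds for rigid grammars. Both conclusions remain true when types are restricted to the connective /, to order at most 3, or both.*

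**Note.** This includes the variants stated by Foret and Le Nir (2002a): L∅ with / alone and bounded order, and L with / and •. It needs one letter fewer, and for L it needs no product.

### 4.2 Further remarks

**Order 2 for L∅.** With a third letter b, the original grammars of Foret and Le Nir for L∅ have order 2. Lemma 1 recovers this bound as well. In the present notation those grammars are

Hₙ = { a ↦ p/p ; b ↦ q/q ; c ↦ S/[(q/q, p/p)ⁿ] },

H∗ = { a ↦ p/p ; b ↦ p/p ; c ↦ S/(p/p) }.

By the argument used for G∗, the strings whose types derive p/p form a\* under Hₙ and {a, b}\* under H∗. Likewise, those whose types derive q/q under Hₙ form b\*. One more use of the lemma gives ℒ(Hₙ) = c(b\*a\*)ⁿ and ℒ(H∗) = c{a, b}\*, which is their limit point.

**Two letters are needed for rigid grammars.** Give S weight 1 and the other primitive types weight 0. Let products add weights, and let divisions subtract the weight of the denominator. The two sides of a derivable sequent then have equal weight (van Benthem's count invariant). If a ↦ A is the only assignment and aⁱ is generated, then i times the weight of A is 1, so i = 1. Hence there is no limit point over one letter.

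**Comparison with earlier proofs.** Two ideas come from Foret and Le Nir (2002a): a marker c whose type carries the bound n, and an alternation of two types inside it. Also, G∗ is their H∗ without the letter b. They alternate the tautologies p/p and q/q, whose unused copies are discharged by empty sequences, and this leads to their second construction for L. Here the alternating types p/q and q/p are hypotheses that cancel each other. With this change and Lemma 1, the second construction, the comparison between the two, the models and the cut rule are all unnecessary.

The use of one family of grammars for several calculi is due to Béchet and Foret (2003). As I recall their construction, it also has finite languages, namely { caⁱb : i ≤ n }. It uses both divisions and two recursively defined families of types, and it bounds the languages through a translation into free pregroups. The proof above needs no auxiliary calculus, and its upper bound is a count of the occurrences of Y. Their result also covers non-associative and pregroup grammars, about which nothing is claimed here.
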